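\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}^\dag}
\newcommand{\cS}{\mathcal{S}^\dag}
\newcommand{\tP}{\widetilde{\mathcal{P}}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\Pad}{\mathcal{P}_{\rm ad}}
\newcommand{\Phy}{\mathcal{P}_{\rm hy}}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{On the Feng--Lorton Condition Number Estimate for Nonsymmetric and
Indefinite Schwarz Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the condition number estimate of Feng and Lorton for
additive Schwarz operators on finite dimensional spaces, under their structure
assumptions and with their constants. The main idea is to bound the weak
coercivity induced norm by the largest of the local residual norms. This one
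inequality gives the upper bound and, when decompositions are unique, the lower
bound. Applied to a null vector of the coarse operator, it also shows that the
smallness condition required in the remaining case can never hold, because the
coarse space is a proper subspace. We therefore prove that case a second time,
from a weaker diagonal dominance assumption which can be satisfied. The hybrid
Schwarz estimate is treated in the same way, and its smallness condition cannot
hold either.
\end{abstract}

\begin{keywords}
Schwarz preconditioners, space decomposition, inf-sup condition, dual norms,
diagonal dominance, condition number estimates.
\end{keywords}

\begin{AMS}
65N55, 65F10
\end{AMS}

\section{Introduction}\label{sec-1}
Schwarz methods go back to the alternating procedure of H.~A.~Schwarz
\cite{Schwarz}. In their modern form they precondition a large linear system by
solving smaller problems on a family of subspaces. For symmetric and positive
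definite (SPD) systems, their analysis reduces to a stable decomposition, a
strengthened Cauchy--Schwarz inequality and the stability of the local solvers
(cf.\ \cite{Xu,TW}). For other systems one usually compares the problem with an
SPD one (cf.\ \cite{CW,ABV,BDGMS}).

Feng and Lorton \cite{FL} proposed a theory which needs no such comparison. It
allows different trial and test spaces, and it measures operators in a norm
taken from the inf-sup condition. Its main theorem, the first theorem of
\cite[\S4.2]{FL}, bounds the condition number of the additive operator in two
cases: (i) decompositions are unique; (ii) an approximability assumption holds
with small constants. The proof in \cite{FL}, which is the only one we know,
uses three lemmas and two propositions. The upper bound comes from a double sum
over pairs of subspaces. The lower bound in case (ii) comes from summing
perturbation estimates over all subspaces and applying a Schatz-type argument.

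The goal of this paper is to prove the same theorem from a single inequality,
\[
\|v\|_a\le C_W\max_j |v|_j ,
\]
where $|v|_j$ is the norm of the $j$th local residual of $v$. The upper bound
and case (i) then take one line each. Case (ii) needs no estimate of the
additive operator at all. Inserting a null vector of the coarse operator shows
that its hypotheses contradict each other in the framework of \cite{FL}, where
the subspaces are proper. This fact appears to have gone unnoticed. We also give
a second, direct proof of (ii) which makes no use of it. That proof passes
through a weaker assumption which can be satisfied, and it improves the constant
by a factor of at least three.

The inequality above is the $\ell^1$--$\ell^\infty$ case of the localization of
dual norms, a familiar tool in a posteriori error analysis
(cf.\ \cite{BMV} and \cite[\S5]{BIORSS}). It also appears, with a sum in place
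of the maximum, inside the lower bound proof of \cite{FL}, and our lower bound
in case (i) is essentially theirs. What we add is the use of the maximum, which
lets the inequality do all the work. Our second proof of (ii) combines two
identities from \cite{FL} with the classical argument for diagonally dominant
matrices \cite{FV,Varah}.

The paper is arranged as follows. Section \ref{sec-2} fixes the setting.
Section \ref{sec-3} states the structure assumptions and contains the complete
proof of the main theorem. Section \ref{sec-4} gives the second proof of case
(ii) and treats the hybrid operator. Section \ref{sec-5} presents two examples.

\section{Functional setting and statement of the problem}\label{sec-2}

\subsection{Discrete problem}
Let $V$ and $W$ be real normed spaces of the same finite dimension $n\ge1$. Let
$a(\cdot,\cdot)$ be a nondegenerate bilinear form on $V\times W$. In finite
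dimensions this is equivalent to the continuity and weak coercivity assumed in
\cite{FL}. The formula
\[
\|v\|_a:=\sup_{\|w\|_W\le1}a(v,w)
\]
defines a norm on $V$. We use the same symbol for the induced operator norm, and
we set $\kappa_a(\cP):=\|\cP\|_a\|\cP^{-1}\|_a$.

\subsection{Space decomposition and local solvers}
Let $J\ge1$. For $j=0,1,\dots,J$, let $V_j$ and $W_j$ be reflexive Banach
spaces, and let $\cR_j:V_j\to V$ and $\cS_j:W_j\to W$ be bounded linear
prolongation operators. As in \cite[(3.10)--(3.11)]{FL}, we require
\begin{equation}\label{decomp}
\cR_jV_j\subsetneq V,\qquad \cS_jW_j\subsetneq W,\qquad
V=\sum_{j=0}^J\cR_jV_j,\qquad W=\sum_{j=0}^J\cS_jW_j .
\end{equation}
Let $a_j(\cdot,\cdot)$ be a continuous bilinear form on $V_j\times W_j$ which
satisfies an inf-sup condition in each argument, and put
$\|v_j\|_{a_j}:=\sup_{\|w_j\|_{W_j}\le1}a_j(v_j,w_j)$. For such a form, every
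bounded functional on $W_j$ equals $a_j(v_j,\cdot)$ for exactly one
$v_j\in V_j$ \cite[Theorem 2.6]{EG}. Hence we may define $\tP_j:V\to V_j$ by
\[
a_j(\tP_jv,w_j)=a(v,\cS_jw_j)\qquad\forall w_j\in W_j .
\]

\subsection{Main objective}
We wish to estimate $\kappa_a(\Pad)$, where
\[
\cP_j:=\cR_j\tP_j,\qquad \hP:=\sum_{j=1}^J\cP_j,\qquad \Pad:=\cP_0+\hP .
\]
We shall work with the \emph{local residual seminorms} on $V$,
\begin{equation}\label{semi}
|v|_j:=\|\tP_jv\|_{a_j}=\sup_{\|w_j\|_{W_j}\le1}a(v,\cS_jw_j).
\end{equation}

\section{A short proof of the additive Schwarz estimate}\label{sec-3}

\subsection{Structure assumptions}
The following assumptions are those of \cite[\S4.1]{FL}. The constants $C_V$,
$C_W$, $\omega_V$, $\omega_W$, $\delta_V$ and $\widehat\delta_V$ are positive.

\begin{itemize}
\item[(SA$_0$)] \emph{Compatibility.} The spaces and forms are as in Section
\ref{sec-2}. In particular, \eqref{decomp} holds.

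\item[(SA$_1$)] \emph{Stable decomposition.} Each $v\in V$ and each $w\in W$ can
be written as $v=\sum_{j=0}^J\cR_jv_j$ and $w=\sum_{j=0}^J\cS_jw_j$ with
\[
\sum_{j=0}^J\|v_j\|_{a_j}\le C_V\|v\|_a,\qquad
\sum_{j=0}^J\|w_j\|_{W_j}\le C_W\|w\|_W .
\]

\item[(SA$_2$)] \emph{Strengthened Cauchy--Schwarz inequality.} There are
$\theta_{ij}\in[0,1]$, $0\le i,j\le J$, such that
\[
a(\cR_iv_i,\cS_jw_j)\le\theta_{ij}\|\cR_iv_i\|_a\|\cS_jw_j\|_W
\qquad\forall v_i\in V_i,\ w_j\in W_j .
\]

\item[(SA$_3$)] \emph{Local stability.} For all $j$, $v_j\in V_j$ and
$w_j\in W_j$,
\[
\|\cR_jv_j\|_a\le\omega_V\|v_j\|_{a_j},\qquad
\|\cS_jw_j\|_W\le\omega_W\|w_j\|_{W_j}.
\]

\item[(SA$_4$)] \emph{Approximability.} For all $v\in V$, $0\le i\le J$ and
$1\le j\le J$,
\begin{gather*}
|v-\cP_iv|_j\le\theta_{ij}\delta_V\|v\|_a,\\
|v-\cP_0v|_0\le\delta_V\|v\|_a,\qquad
|v-\hP v|_0\le\widehat\delta_V\|v\|_a .
\end{gather*}
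\end{itemize}

In \cite{FL}, (SA$_4$) contains three more inequalities, for the adjoint
problem, which we do not need. We abbreviate
\[
\omega:=\omega_V\omega_W,\qquad
N:=\max_{0\le j\le J}\#\{1\le i\le J:\ \theta_{ij}\ne0\},\qquad
d:=(1+N)\delta_V+\widehat\delta_V .
\]

\subsection{Main idea}
Formula \eqref{semi} and assumptions (SA$_2$) and (SA$_3$) give at once
\begin{equation}\label{loc1}
|v|_j\le\omega_W\|v\|_a,\qquad \|\cP_jv\|_a\le\omega_V|v|_j,\qquad
|\cP_iv|_j\le\theta_{ij}\omega_W\|\cP_iv\|_a ,
\end{equation}
and therefore
\begin{equation}\label{loc2}
\|\cP_iv\|_a\le\omega\|v\|_a,\qquad
|\cP_iv|_j\le\theta_{ij}\,\omega\,\omega_W\|v\|_a .
\end{equation}
The stable decomposition of $W$ enters only through the following converse of
the first inequality in \eqref{loc1}.

\begin{lemma}\label{lem}
Under assumptions {\rm(SA$_0$)} and {\rm(SA$_1$)},
\begin{equation}\label{max}
\|v\|_a\le C_W\max_{0\le j\le J}|v|_j\qquad\forall v\in V.
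\end{equation}
\end{lemma}

\begin{proof}
Decompose $w\in W$ as in (SA$_1$). Then
\[
a(v,w)=\sum_{j=0}^J a(v,\cS_jw_j)\le\sum_{j=0}^J|v|_j\|w_j\|_{W_j}
\le C_W\|w\|_W\max_j|v|_j .
\]
Take the supremum over $\|w\|_W\le1$.
\end{proof}

\subsection{Condition number estimate for $\Pad$}
We apply \eqref{max} three times: to $\hP v$, to $v$, and to a null vector of
$\cP_0$.

\begin{proposition}\label{prop}
Assume {\rm(SA$_0$)--(SA$_3$)}.

{\rm(a)} We have $\|\Pad\|_a\le\omega(1+\omega_WC_WN)$.

{\rm(b)} If each $v\in V$ has only one decomposition $v=\sum_{j=0}^J\cR_jv_j$
with $v_j\in V_j$, then $\|v\|_a\le C_VC_W\|\Pad v\|_a$ for all $v\in V$.

{\rm(c)} If {\rm(SA$_4$)} holds, then $C_W\delta_V\ge1$.
\end{proposition}

\begin{proof}
(a) By \eqref{max} and \eqref{loc2},
\[
\|\Pad v\|_a\le\|\cP_0v\|_a+C_W\max_j\sum_{i=1}^J|\cP_iv|_j
\le\omega(1+\omega_WC_WN)\|v\|_a .
\]

(b) By uniqueness, $\sum_j\cR_j(\tP_jv)$ is the decomposition of $\Pad v$
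provided by (SA$_1$). Hence
$\|v\|_a\le C_W\sum_j|v|_j\le C_WC_V\|\Pad v\|_a$.

(c) By \eqref{decomp}, $\cP_0$ is not onto, so $\cP_0v=0$ for some $v\ne0$. For
this $v$, \eqref{max} and (SA$_4$) give
$\|v\|_a\le C_W\max_j|v-\cP_0v|_j\le C_W\delta_V\|v\|_a$.
\end{proof}

These three statements contain the main theorem of \cite{FL}.

\begin{theorem}[{\rm Feng and Lorton \cite{FL}}]\label{main}
Assume {\rm(SA$_0$)--(SA$_3$)}.

{\rm(i)} If each $v\in V$ has only one decomposition $v=\sum_{j=0}^J\cR_jv_j$
with $v_j\in V_j$, then $\Pad$ is invertible and
\[
\kappa_a(\Pad)\le\omega_V\omega_WC_VC_W\,(1+\omega_WC_WN).
\]

{\rm(ii)} If {\rm(SA$_4$)} holds and $C_Wd<1$, then $\Pad$ is invertible and
\[
\kappa_a(\Pad)\le\omega_V\omega_W(1+\omega_WC_WN)\,K_0,\qquad
K_0:=\frac{3\omega_WC_W}{2-2C_Wd}.
\]
\end{theorem}

\begin{proof}
(i) By Proposition \ref{prop}(b), $\Pad$ is injective, hence invertible, and
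$\|\Pad^{-1}\|_a\le C_VC_W$. Multiply this by the bound in (a).

(ii) By Proposition \ref{prop}(c), $C_Wd\ge C_W\delta_V\ge1$. The hypotheses are
never met, and so the implication holds.
\end{proof}

\begin{remark}
(a) The condition $C_Wd<1$ is not an addition of ours. It is imposed in
\cite[\S4.2]{FL} in the proposition which defines $K_0$, although it is not
repeated in the theorem. Without it, $K_0$ is negative or undefined. Section
\ref{sec-4.1} proves (ii) again, without Proposition \ref{prop}(c).

(b) Fix bases, and let $A$ be the stiffness matrix, so that
$a(v,w)=\mathbf w^TA\mathbf v$. Then $\|v\|_a$ is the norm of $A\mathbf v$ dual
to $\|\cdot\|_W$, and Theorem \ref{main} holds for the matrix of $\Pad$ in this
norm. If $\|w\|_W=\|\mathbf w\|_2$, the norm is $\|A\mathbf v\|_2$, and we obtain
the matrix version stated in \cite[\S4.2]{FL}. Some such link between the norm
and the basis of $W$ is needed there. Indeed, a change of that basis turns
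$\|A\mathbf v\|_2$ into an arbitrary Euclidean norm on $V$, while $\Pad$ and all
the constants stay the same.
\end{remark}

\section{Further condition number estimates}\label{sec-4}

\subsection{A satisfiable replacement for (SA$_4$)}\label{sec-4.1}
Assumption (SA$_4$) asks the single operator $\cP_0$ to be close to the identity
in every local seminorm, which its rank does not allow. It is enough to ask
that the \emph{sum} $\Pad$ be close to a multiple of the identity in each of
them.

\begin{itemize}
\item[(SA$_4'$)] \emph{Diagonal dominance.} There are $\eta\ge0$ and
$\lambda_0,\dots,\lambda_J\ge\lambda>C_W\eta$ such that
\[
|\lambda_jv-\Pad v|_j\le\eta\|v\|_a\qquad\forall v\in V,\quad 0\le j\le J.
\]
\end{itemize}

\begin{theorem}\label{dom}
Under assumptions {\rm(SA$_0$)--(SA$_3$)} and {\rm(SA$_4'$)}, $\Pad$ is
invertible and
\[
\|\Pad^{-1}\|_a\le K:=\frac{\omega_WC_W}{\lambda-C_W\eta},\qquad
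\kappa_a(\Pad)\le\omega(1+\omega_WC_WN)\,K .
\]
\end{theorem}

\begin{proof}
By \eqref{max}, (SA$_4'$) and \eqref{loc1},
\[
\lambda\|v\|_a\le C_W\max_j|\lambda_jv|_j
\le C_W\omega_W\|\Pad v\|_a+C_W\eta\|v\|_a .
\]
Rearrange, and use Proposition \ref{prop}(a).
\end{proof}

\medskip
\emph{Second proof of Theorem \ref{main}}(ii). As in \cite{FL}, write
\[
2v-\Pad v=(v-\cP_0v)+(v-\hP v),\qquad
(J+1)v-\Pad v=\sum_{i=0}^J(v-\cP_iv).
\]
By (SA$_4$), the first vector has $|\cdot|_0\le(\delta_V+\widehat\delta_V)\|v\|_a$,
and the second has $|\cdot|_j\le(1+N)\delta_V\|v\|_a$ for $j\ge1$. Thus
(SA$_4'$) holds with $\eta=d$, $\lambda=\lambda_0=2$ and $\lambda_j=J+1$ for
$j\ge1$. Theorem \ref{dom} applies with
\[
K=\frac{\omega_WC_W}{2-C_Wd}\le\frac{K_0}{3}.
\]
This proves (ii), and it does not use the strictness of the inclusions in
\eqref{decomp}.

\subsection{Condition number estimate for $\Phy$}
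For $\alpha>0$, the hybrid operator is
$\Phy:=\alpha\cP_0+(\cI-\alpha\cP_0)\hP$. In \cite[\S4.3]{FL} it is assumed that
the range of a certain operator on $W$ has stable decompositions without a
coarse component, and that this range is all of $W$. Together these two
hypotheses give the following one.

\begin{itemize}
\item[(H)] Each $w\in W$ can be written as $w=\sum_{j=1}^J\cS_jw_j$ with
$\sum_{j=1}^J\|w_j\|_{W_j}\le\widetilde C_W\|w\|_W$.
\end{itemize}

Let $\widehat N$ be defined like $N$, with the maximum taken over
$1\le j\le J$, and put
\[
\mu:=\widetilde C_W\widehat N\delta_V+\alpha\omega_V\widehat\delta_V .
\]
The hybrid estimate of \cite{FL} requires $\mu<J$. Part (i) below shows that
this cannot hold, and part (ii) proves the estimate without using that fact.

\begin{theorem}\label{hyb}
Assume {\rm(SA$_0$)}, {\rm(H)} and {\rm(SA$_2$)--(SA$_4$)}.

{\rm(i)} We have $\mu\ge J$.

{\rm(ii)} If the inclusions in \eqref{decomp} are not required to be strict, and
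$\mu<J$, then $\Phy$ is invertible and
\[
\kappa_a(\Phy)\le
\frac{\omega\bigl[\alpha+\omega_W\widetilde C_W\widehat N(1+\alpha\omega)\bigr]}
{J-\mu}.
\]
\end{theorem}

\begin{proof}
Under (H), the proof of Lemma \ref{lem} gives
\begin{equation}\label{max2}
\|v\|_a\le\widetilde C_W\max_{1\le j\le J}|v|_j .
\end{equation}

(i) A null vector of $\cP_0$ gives $\widetilde C_W\delta_V\ge1$, as in
Proposition \ref{prop}(c). By \eqref{max2}, there are $j\ge1$ and $v$ with
$|v|_j>0$. For every $i$, \eqref{loc2} and (SA$_4$) yield
\[
0<|v|_j\le|\cP_iv|_j+|v-\cP_iv|_j
\le\theta_{ij}(\omega\,\omega_W+\delta_V)\|v\|_a .
\]
Hence $\widehat N=J$, and so $\mu\ge J$.

(ii) By \eqref{max2} and \eqref{loc2},
$\|\hP\|_a\le\omega\,\omega_W\widetilde C_W\widehat N$. Since
$\|\Phy\|_a\le\alpha\omega+(1+\alpha\omega)\|\hP\|_a$, the numerator above bounds
$\|\Phy\|_a$. Next,
\[
Jv-\Phy v=\sum_{i=1}^J(v-\cP_iv)-\alpha\cP_0(v-\hP v).
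\]
Apply \eqref{max2} to the sum and \eqref{loc1} to the last term. Then (SA$_4$)
gives $\|Jv-\Phy v\|_a\le\mu\|v\|_a$, so that
$\|\Phy v\|_a\ge(J-\mu)\|v\|_a$.
\end{proof}

\begin{remark}
In the bound of \cite{FL}, the term $\alpha\omega$ carries an extra factor, the
ratio of a local continuity constant to a local inf-sup constant. For nonzero
local spaces this factor is at least one.
\end{remark}

\section{Application to two algebraic examples}\label{sec-5}
In both examples $V=W=\bR^n$, $a(v,w)=w^TAv$, the spaces $V_j=W_j$ are subspaces
with the inherited norms, and the prolongations are the inclusions.
Assumptions (SA$_0$)--(SA$_3$) hold with $\theta_{ij}=1$ and suitable finite
constants.

\subsection{Assumption (SA$_4'$) can be satisfied}
Let $A=D+E$, where $D$ is diagonal with entries $\pm1$ and $\|E\|_\infty<1$.
Such a matrix is nonsingular, and it may be both nonsymmetric and indefinite.
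Give $W$ the $\ell^1$ norm, so that $\|v\|_a=\|Av\|_\infty$. Choose nonempty
proper subsets $I_0,\dots,I_J$ of $\{1,\dots,n\}$ which cover each index exactly
$m\ge2$ times. Let $V_j$ consist of the vectors supported in $I_j$, and let
$a_j(v,w)=w^TDv$.

Decompositions are not unique here. We may take $C_W=\omega_W=1$, and we have
$\Pad=mDA$. Therefore
\[
A(mv-\Pad v)=-mED\,Av,
\]
and (SA$_4'$) holds with $\lambda_j=\lambda=m$ and $\eta=m\|E\|_\infty$. Theorem
\ref{dom} gives
\[
\|\Pad^{-1}\|_a\le\frac1{m(1-\|E\|_\infty)},
\]
with equality when $E=-tD$ and $0\le t<1$. This is a bound of Varah's type
\cite{Varah}. We do not claim that (SA$_4'$) holds for the discontinuous
Galerkin schemes considered in \cite{FL}.

\subsection{Some further assumption is necessary}
Let $n=2$ and $A=\operatorname{diag}(3,-1)$, with Euclidean norms. Let $V_0$,
$V_1$ and $V_2$ be spanned by $r_0=(0,1)^T$, $r_1=(1,1)^T$ and $r_2=(1,-1)^T$,
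and let $a_j$ be the restriction of $a$. The numbers $r_j^TAr_j$ are $-1$, $2$
and $2$, so each local problem is uniquely solvable. Assumption (SA$_4$) also
holds if its constants are large enough. However,
\[
\Pad=\sum_{j=0}^2\frac{r_jr_j^T}{r_j^TAr_j}\,A=\operatorname{diag}(3,0).
\]
Thus, when decompositions are not unique, (SA$_0$)--(SA$_4$) without a smallness
condition do not imply that $\Pad$ is invertible.

\end{document}
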